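\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode,algorithm}
\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\mathbf{1}}

\title{Derandomization for submodular and $k$-submodular maximization
in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The optimal approximation ratio in the value oracle model is $1/2$ for
unconstrained submodular maximization and $k/(2k-1)$ for monotone
$k$-submodular maximization. Randomized algorithms attain these ratios with a
number of queries linear in the size $n$ of the ground set. Their
derandomizations, by [Buchbinder and Feldman 2016] and [Oshima 2016], use
quadratically many. We give a deterministic algorithm that attains both ratios
exactly with $\mathrm{O}(n\log^4 n)$ queries and arithmetic operations for
fixed $k$. The dependence on $k$ is polynomial, and the dependence on $n$ is
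optimal up to logarithmic factors. The algorithm also attains the optimal
ratios $1/2$ for bisubmodular maximization and $3/4$ for submodular Max-SAT and
two-player submodular welfare.
\end{abstract}

\section{Introduction}
Let $V$ be a set of $n$ elements. We call $g:2^V\to\mathbb{R}$ submodular when
$g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$ holds for all $A,B\subseteq V$. Suppose
that $g$ is nonnegative and is given by a value oracle. The randomized Double
Greedy algorithm \cite{BFNS} finds a set of expected value at least half of the
maximum with $\mathrm{O}(n)$ queries, and every better constant ratio requires
exponentially many queries \cite{FMV}. Buchbinder and Feldman \cite{BF}
obtained the ratio $1/2$ deterministically with $\mathrm{O}(n^2)$ queries. They
asked whether the number of queries can be reduced.

The same gap appears when each element can receive one of $k$ labels. We write
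$[k]=\{1,\dots,k\}$ and assume $k\ge2$. A solution is a vector
$\bs{x}\in\{0,1,\dots,k\}^V$, where $\bs{x}(e)=0$ means that $e$ is unlabeled.

\begin{definition}
For solutions $\bs{x},\bs{y}$, let $\bs{x}\sqcap\bs{y}$ keep the labels on
which they agree. Let $\bs{x}\sqcup\bs{y}$ give label $i$ to $e$ when $i$ is
the only nonzero value in $\{\bs{x}(e),\bs{y}(e)\}$. All other elements are
unlabeled. A function $f:\{0,\dots,k\}^V\to\mathbb{R}$ is $k$-submodular if
\[ f(\bs{x})+f(\bs{y})\ge f(\bs{x}\sqcap\bs{y})+f(\bs{x}\sqcup\bs{y}) \]
for all $\bs{x},\bs{y}$. For $k=2$ we say bisubmodular.
\end{definition}

Double Greedy extends to nonnegative bisubmodular functions with the same ratio
\cite{ITY13,WZ}. For monotone $k$-submodular functions, Iwata, Tanigawa, and
Yoshida \cite{ITY} gave a randomized $\frac{k}{2k-1}$-approximation with
$\mathrm{O}(nk)$ queries, and Chen \cite{Chen} recently proved that this ratio
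is optimal for every $k$. Oshima \cite{Oshima} derandomized the algorithm by
the method of \cite{BF}. That algorithm makes $\mathrm{O}(n^2k^2)$ queries and
finds extreme points of $n$ linear systems with up to $\mathrm{O}(nk^2)$
variables. Speeding up the latter step was left open there.

Derandomization of submodular maximization has advanced considerably since
then, in particular under constraints \cite{BF24,BF25,CGLSZ}. These methods
give up an additive $\epsilon$ in the ratio. To our knowledge, no deterministic
algorithm with a subquadratic number of queries was known to attain $1/2$ or
$\frac{k}{2k-1}$.

We show that a polylogarithmic overhead suffices, with no loss in the ratio.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that makes
$\mathrm{O}(k^6n\log^4(nk))$ value oracle queries, performs
$k^{\mathrm{O}(1)}n\log^4(nk)$ other operations, and achieves
\begin{enumerate}
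\item the ratio $\frac{k}{2k-1}$ for nonnegative monotone $k$-submodular
functions,
\item the ratio $\frac12$ for nonnegative bisubmodular functions.
\end{enumerate}
Consequently, unconstrained maximization of a nonnegative submodular function
has a deterministic $\frac12$-approximation algorithm with
$\mathrm{O}(n\log^4n)$ queries and operations.
\end{theorem}

Like \cite{BF,Oshima}, we maintain a distribution over partial solutions. There
are two new ideas. The first is to postpone an element in a few solutions and
to return to it in a later round. The distribution becomes large, but each
element is unlabeled in only polylogarithmically many of its solutions. The
second is to replace a solution by a nested chain of copies with geometrically
decreasing probabilities. Submodularity forces such a chain to supply small
corrections at every scale, and we use them to make rounding errors
exponentially small.

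\section{Preliminary}
Write $\bs{x}\preceq\bs{y}$ if $\bs{y}(e)=\bs{x}(e)$ whenever
$\bs{x}(e)\neq0$. The function $f$ is monotone if it is nondecreasing in this
order. A solution is \emph{complete} if it labels every element. For
$\bs{x}(e)=0$, let $\bs{x}_{e,i}$ be obtained from $\bs{x}$ by giving label $i$
to $e$, and put
\[ \Delta_{e,i}f(\bs{x})=f(\bs{x}_{e,i})-f(\bs{x}),\qquad
   \Delta_ef(\bs{x})=(\Delta_{e,i}f(\bs{x}))_{i\in[k]} . \]
Inequalities between vectors are coordinatewise, $\one$ is the all-ones vector,
and $\|\cdot\|$ is the maximum norm.

\begin{theorem}[\cite{WZ}]
The $k$-submodular functions are exactly the functions with the following two
properties.
\begin{itemize}
\item Orthant submodularity: $\Delta_ef(\bs{x})\ge\Delta_ef(\bs{y})$ for
$\bs{x}\preceq\bs{y}$ and $\bs{y}(e)=0$.
\item Pairwise monotonicity:
$\Delta_{e,i}f(\bs{x})+\Delta_{e,j}f(\bs{x})\ge0$ for $\bs{x}(e)=0$ and
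$i\ne j$.
\end{itemize}
\end{theorem}

By pairwise monotonicity, any solution can be completed without decreasing its
value. We fix a complete maximizer $\bs{o}$ of $f$.

We treat the two cases of Theorem \ref{thm:main} together. Set $\kappa=1$ in
the monotone case and $\kappa=2$ in the bisubmodular case, and let $c=1-1/k$.
In both cases the target ratio is $1/(1+\kappa c)$. All marginal vectors
$\Delta_ef(\bs{x})$ lie in the convex cone
\[ C=\begin{cases}\{v\in\mathbb{R}^2\mid v_1+v_2\ge0\}&(k=2),\\
                  \mathbb{R}^k_+&(k\ge3).\end{cases} \]
A vector $v\in C$ has a nonnegative coordinate sum and satisfies
$\|v\|=\max_iv_i$.

Arithmetic operations, comparisons and oracle calls have unit cost. A solution
$\bs{x}_{e,i}$ is stored, and passed to the oracle, as the pair $(e,i)$ with a
pointer to $\bs{x}$.

\section{Existing algorithms}
\subsection{Algorithm framework}
The algorithms of \cite{BFNS,ITY13,ITY,WZ} label the elements one at a time.
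Their analysis can be expressed by a potential. Let $\bs{o}[\bs{s}]$ agree with
$\bs{s}$ on the elements labeled by $\bs{s}$, and with $\bs{o}$ on the others.
Define
\[ P(\bs{s})=f(\bs{o}[\bs{s}])+\kappa c\,f(\bs{s}). \]
Thus $P(\bs{0})=f(\bs{o})+\kappa cf(\bs{0})$, while
$P(\bs{s})=(1+\kappa c)f(\bs{s})$ for complete $\bs{s}$.

For $v\in\mathbb{R}^k$ and $i\in[k]$, define the \emph{excess}
$X(v,i)\in\mathbb{R}^k$ by
\[ X(v,i)_l=\begin{cases}v_l-cv_i&(l\ne i),\\-cv_i&(l=i).\end{cases} \]
For a distribution $q$ on $[k]$, put $X(v,q)=\sum_iq_iX(v,i)$. The excess is
linear in $v$, and
\begin{equation}\label{eq:norm}
\|X(v,i)\|\le\|v\|\qquad(v\ge0).
\end{equation}

\begin{lemma}[cf.\ \cite{ITY,WZ}]\label{lem:step}
If $\bs{s}(e)=0$, then
$P(\bs{s}_{e,i})-P(\bs{s})\ge-\kappa X(\Delta_ef(\bs{s}),i)_{\bs{o}(e)}$.
\end{lemma}
\begin{proof}
Let $y=\Delta_ef(\bs{s})$ and $l=\bs{o}(e)$. The second term of $P$ increases
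by $\kappa cy_i$. If $i=l$, the first term does not change. Otherwise it
decreases by $a_l-a_i$, where $a$ is the marginal vector of $e$ at the solution
obtained from $\bs{o}[\bs{s}]$ by removing the label of $e$. Orthant
submodularity gives $a_l\le y_l$. We have $a_i\ge0$ in the monotone case and
$a_i\ge-a_l$ in the bisubmodular case. Hence $a_l-a_i\le\kappa y_l$. \qed
\end{proof}

\subsection{The randomized choice of a label}
By Lemma \ref{lem:step}, a randomized algorithm only needs a distribution $q$
with $X(v,q)\le0$ for each $v\in C$. The choice $q_i\propto v_i^{k-1}$ is due
to \cite{ITY}. We need a quantitative form of its analysis. Call $v\in C$
\emph{flat} if $\min_iv_i\ge(1-\frac1{2k})\|v\|$, and \emph{uneven} otherwise.
Let
\[ \eta=\frac1{128k^2}. \]

\begin{lemma}\label{lem:q}
For every $v\in C$ we can compute a distribution $q(v)$ on $[k]$ with
$X(v,q(v))\le0$ and with the following properties.
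\begin{enumerate}
\item If $v$ is flat, then $q(v)_i\ge\frac1{2k}$ for all $i$.
\item If $v$ is uneven, then $X(v,q(v))\le-\eta\|v\|\one$.
\item If $v$ has a negative coordinate, then $q(v)$ is a point mass.
\end{enumerate}
\end{lemma}
\begin{proof}
For $v=0$ take the uniform distribution. If $v$ has a negative coordinate, then
$k=2$, and the other label $i$ satisfies $X(v,i)\le-\frac12\|v\|\one$.

Now let $v\ge0$, and scale it so that $\|v\|=1$. Put $\gamma=\frac1{2k}$,
$\beta=\sum_iv_i^{k-1}\le k$, and $q_i=v_i^{k-1}/\beta$. Since
$(1-\gamma)^{k-1}\ge\frac12$, the first property holds. For $a,b\ge0$ let
\[ \varphi(a,b)=\frac{a^k}{k}+cb^k-ab^{k-1}
   =(k-1)\int_b^a(a-x)x^{k-2}\,dx\ \ge0 . \]
Expanding the definition of $X$ gives
$-\beta X(v,q)_l=\sum_{i\ne l}\varphi(v_l,v_i)$. Hence $X(v,q)\le0$.

If $v$ is uneven, one coordinate equals $1$ and another is below $1-\gamma$.
For each $l$, there is therefore an $i$ such that the interval between $v_l$
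and $v_i$ contains one of the two halves of $[1-\gamma,1]$. On this half we
have $x^{k-2}\ge\frac12$, and the integral of $|v_l-x|$ is at least
$\gamma^2/8$. Thus
$-X(v,q)_l\ge\frac{k-1}{k}\cdot\frac{\gamma^2}{16}\ge\eta$. \qed
\end{proof}

\subsection{Derandomization by extreme points}
The algorithms of \cite{BF,Oshima} keep an explicit distribution over partial
solutions. They require only the expected excess of each element to be
nonpositive, which amounts to $k$ linear inequalities. The following standard
fact, a form of the Shapley--Folkman lemma, then allows a deterministic label
in all but $k$ solutions.

\begin{lemma}\label{lem:round}
Consider finitely many items, each having finitely many options and a
probability distribution on them. Each option carries a vector in
$\mathbb{R}^r$. Let $M$ be the sum over the items of their expected vectors.
\begin{enumerate}
\item[(a)] We can find new distributions with the same sum $M$, of which all
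but at most $r$ are point masses.
\item[(b)] Suppose that all vectors have norm at most $R$, and let $\pi$ be a
linear functional. We can choose one option per item so that the chosen vectors
sum to $M+E$, where $\|E\|\le2rR$ and $\pi(E)\le0$.
\end{enumerate}
Both tasks take $\mathrm{O}(r^3)$ operations per option.
\end{lemma}
\begin{proof}
Suppose that $r+1$ items have at least two options of positive probability.
Pick two such options in each. The $r+1$ differences of their vectors are
linearly dependent. Move probability within the pairs according to this
dependence until some probability becomes zero. This preserves $M$, and
repeating it proves (a). For (b), apply (a), and then give each of the at most
$r$ remaining items an option that minimizes $\pi$. \qed
\end{proof}

In \cite{BF,Oshima}, the solutions that remain fractional are split. So the
support may grow by $k$ for each element, and every later element is queried at
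every solution. This is the source of the quadratic cost.

\section{Deterministic algorithm}
Our algorithm splits solutions only at the beginning of a round, and it has
logarithmically many rounds. During a round, it may leave an element unlabeled
in some solutions.

Splitting into a few equal copies would not be enough. For example, let $k=2$
and let all marginal vectors be $(1+\epsilon,1-\epsilon)$. A nonpositive excess
requires label $1$ on a fraction
$\frac12+\frac\epsilon2+\mathrm{O}(\epsilon^2)$ of the probability that gets
labeled. Copies of very small probability could make this adjustment. However,
once they have received different labels, their marginals may vanish just when
we need them. We prevent this by keeping each lighter copy below the heavier
ones in the order $\preceq$.

Let
\[ m=10^4k^4,\qquad \mu=\max_{e,i}\Delta_{e,i}f(\bs{0}),\qquad
   \delta=2^{-D}\mu, \]
where $D$ is the least positive integer with $2^D\ge30mnD^2$. Then
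$D=\mathrm{O}(\log(nk))$, and every marginal vector has norm at most $\mu$. If
$\mu=0$, then $\bs{0}$ is optimal, so we assume $\mu>0$.

\begin{definition}
A \emph{ladder} of length $J$ is a sequence
$T^1,\dots,T^J,T^{J+1}\in\mathbb{R}^k$ with $T^{J+1}=0$ such that
\begin{gather*}
T^j-T^{j+1}\in C\quad(j\le J),\qquad T^j\le2T^{j+1}\quad(j<J),\\
\|T^1\|\le2^D\delta,\qquad \|T^J\|\le\delta .
\end{gather*}
A choice for the ladder consists of a label $i\in[k]$ and a \emph{cut}
$h\in[J+1]$. Its excess is $X(T^1-T^h,i)$. The cut $h=J+1$ is called
\emph{full}.
\end{definition}

The following lemma replaces the linear systems of \cite{BF,Oshima}. Neither
the error nor the number of exceptions depends on the number of ladders. We
prove it in Section \ref{sec:choice}.

\begin{lemma}\label{lem:main}
Given $N$ ladders $(T_t^j)_j$ $(t\in[N])$ of length $J$, we can find labels
$i_t$ and cuts $h_t$ such that
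\[ \sum_{t=1}^NX(T_t^1-T_t^{h_t},i_t)\le6k\delta\one \]
and at most $2mD$ cuts are not full. This takes $k^{\mathrm{O}(1)}(NJ+D)$
operations.
\end{lemma}

Algorithm \ref{alg} keeps a multiset $\mathcal{D}$ of entries $(d,\bs{s})$. We
call $d$ the \emph{level} of the entry, and its probability is $2^{-d}$.

\begin{algorithm}[t]
\caption{A deterministic algorithm with nested chains}\label{alg}
\begin{algorithmic}
\State {\bf Input:} A nonnegative function $f$ that is monotone $k$-submodular
or bisubmodular.
\State {\bf Output:} A solution $\bs{z}$.
\State Find an element $e^*$ with $\max_i\Delta_{e^*,i}f(\bs{0})=\mu$.
\For{$i_0=1,\dots,k$} \Comment{a run}
  \State $\mathcal{D}\gets\{(0,\bs{0}_{e^*,i_0})\}$.
  \For{$d=0,\dots,D-1$} \Comment{a round}
    \State $J\gets D-d+1$, and $d_j\gets\min\{d+j,D\}$ for $j\in[J]$.
    \For{each entry $(d,\bs{s})\in\mathcal{D}$ with $\bs{s}$ not complete}
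      \State Replace it by a \emph{chain}
      $(d_1,\bs{s}^1),\dots,(d_J,\bs{s}^J)$ with all $\bs{s}^j=\bs{s}$.
    \EndFor
    \For{each $e\in V$}
      \State Let $t$ range over the chains of this round in which $e$ is
      unlabeled.
      \State $T_t^j\gets\sum_{u=j}^{J}2^{-d_u}\Delta_ef(\bs{s}_t^u)$ for all
      $t$ and $j\in[J+1]$.
      \State Find labels $i_t$ and cuts $h_t$ by Lemma \ref{lem:main}.
      \State $\bs{s}_t^j(e)\gets i_t$ for all $t$ and all $j<h_t$.
    \EndFor
  \EndFor
  \State Record a solution of largest value in $\mathcal{D}$.
\EndFor
\State \Return the best recorded solution.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inv}
The following hold in every run.
\begin{enumerate}
\item The probabilities in $\mathcal{D}$ sum to $1$.
\item Every sequence $(T_t^j)_j$ formed by the algorithm is a ladder.
\item In each round, an element gives rise to at most $2mD^2$ ladders.
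\item At the end, each element is unlabeled in at most $4mD^2$ entries, and all
of them have level $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
The probabilities $w_j=2^{-d_j}$ of a chain satisfy
\begin{equation}\label{eq:weights}
\sum_{j=1}^Jw_j=2^{-d},\qquad \sum_{u>j}w_u=w_j\quad(j<J).
\end{equation}
The first equation proves the first claim.

During a round, an element is processed once. It receives one common label on
an initial segment of each chain. Hence
$\bs{s}^1\succeq\dots\succeq\bs{s}^J$ holds throughout the round. By orthant
submodularity, the vectors $y^j=\Delta_ef(\bs{s}^j)$ satisfy
$y^1\le\dots\le y^J$. With (\ref{eq:weights}) this gives $w_jy^j\le T^{j+1}$
for $j<J$, and so
\[ T^j=w_jy^j+T^{j+1}\le2T^{j+1}. \]
The other conditions on a ladder follow from $y^j\in C$, $\|y^j\|\le\mu$, and
$w_J=2^{-D}$.

Fix $e$. Round $0$ has at most one chain. In each round, Lemma \ref{lem:main}
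leaves $e$ unlabeled in members of at most $2mD$ new chains. A chain has at
most one member of each level below $D$, and two members of level $D$. Summing
over the rounds, we get at most $2mD^2$ such entries on each positive level
below $D$, and at most $4mD^2$ on level $D$. Finally, round $d$ removes all
incomplete entries of level $d$ and creates only entries of higher levels. This
proves the last two claims. \qed
\end{proof}

We now determine the approximation ratio. Trying all labels of $e^*$ creates a
small surplus, which pays for all errors.

\begin{theorem}\label{thm:ratio}
The output $\bs{z}$ of Algorithm \ref{alg} satisfies
\[ (1+\kappa c)f(\bs{z})\ge f(\bs{o})+\kappa cf(\bs{0}). \]
\end{theorem}
\begin{proof}
We first show that some label $i_0$ satisfies
\begin{equation}\label{eq:surplus}
P(\bs{0}_{e^*,i_0})\ge P(\bs{0})+\mu/6 .
\end{equation}
Let $y=\Delta_{e^*}f(\bs{0})$ and $l=\bs{o}(e^*)$. If $y_l\ge\mu/3$, take
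$i_0=l$. By Lemma \ref{lem:step}, the potential increases by at least
$\kappa cy_l\ge\mu/6$. Otherwise take $i_0$ with $y_{i_0}=\mu$. The increase is
then at least $\kappa(c\mu-y_l)\ge\mu/6$.

Consider the run of this $i_0$, and follow
$\mathbb{E}_{\mathcal{D}}[P(\bs{s})]$. Replacing an entry by a chain does not
change it. When $e$ is processed, Lemma \ref{lem:step}, the linearity of $X$,
and Lemma \ref{lem:main} show that it decreases by at most
\[ \kappa\sum_tX(T_t^1-T_t^{h_t},i_t)_{\bs{o}(e)}\le12k\delta . \]
There are $nD$ such steps. So the final distribution satisfies
\begin{equation}\label{eq:lower}
\mathbb{E}_{\mathcal{D}}[P(\bs{s})]\ge P(\bs{0})+\mu/6-12knD\delta .
\end{equation}

On the other hand, $f(\bs{o}[\bs{s}])-f(\bs{s})$ is at most $\mu$ times the
number of unlabeled elements of $\bs{s}$. By Lemma \ref{lem:inv}, the
expectation of this number is at most $4mnD^22^{-D}$. Therefore
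\begin{equation}\label{eq:upper}
\mathbb{E}_{\mathcal{D}}[P(\bs{s})]\le(1+\kappa c)f(\bs{z})+4mnD^2\delta .
\end{equation}
The errors in (\ref{eq:lower}) and (\ref{eq:upper}) add up to at most
$5mnD^2\delta$, which is at most $\mu/6$ by the choice of $D$. Hence
$(1+\kappa c)f(\bs{z})\ge P(\bs{0})$. \qed
\end{proof}

Next we count the queries and the other operations.

\begin{theorem}\label{thm:time}
Algorithm \ref{alg} makes $\mathrm{O}(k^6n\log^4(nk))$ queries and performs
$k^{\mathrm{O}(1)}n\log^4(nk)$ other operations.
\end{theorem}
\begin{proof}
There are $k$ runs of $D$ rounds. In a round, each element gives rise to at
most $2mD^2$ ladders, and a ladder costs at most $(k+1)(D+1)$ queries. The
total is $\mathrm{O}(k^2mnD^4)$.

Only incomplete entries are replaced, so every chain gives rise to at least one
ladder. Thus a run creates $\mathrm{O}(mnD^4)$ entries, and we can afford to
evaluate all of them. For each element and level, we keep a list of the entries
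in which that element has been left unlabeled. An entry is added to the list
when the cut is applied. These lists give the chains needed in each step
without any search. The bound on operations now follows from Lemma
\ref{lem:main}. \qed
\end{proof}

Since $f(\bs{0})\ge0$, Theorems \ref{thm:ratio} and \ref{thm:time} give the two
numbered statements of Theorem \ref{thm:main}.

\section{Choice of labels and cuts}\label{sec:choice}
It remains to prove Lemma \ref{lem:main}. A direct use of Lemma
\ref{lem:round} would leave an error comparable to the largest ladder. We
reserve one batch of ladders for each scale. A batch absorbs the current error
by changing its cuts fractionally. Rounding these cuts creates an error on the
next smaller scale.

\subsection{Absorbing an error}
A batch cannot absorb every error. For instance, the vectors $X(\one,i)$ all
have coordinate sum zero. We show that it can absorb all small errors in some
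half-space. This suffices, because Lemma \ref{lem:round}(b) can place an error
in any prescribed half-space.

\begin{lemma}\label{lem:absorb}
Let $q$ be a distribution with $q_i\ge\frac1{2k}$ for all $i$, and let
$\theta>0$. Let $S_1,\dots,S_m\ge0$ be vectors with
$\theta<\|S_t\|\le2\theta$ that are all flat or all uneven. Let
$Z_1,\dots,Z_m\in\mathbb{R}^k$ be arbitrary. We can find distributions $p_t$ on
$[k]$, a set $B\subseteq[m]$, and a linear functional $\pi$ with the following
properties.
\begin{enumerate}
\item $\sum_tX(Z_t,p_t)=\sum_tX(Z_t,q)$.
\item For $t\in B$, the distribution $p_t$ is a point mass at a label $i_t$.
\item Given $E$ with $\|E\|\le16k\theta$ and $\pi(E)\le0$, we can find
$\lambda_t\in[-\frac12,\frac12]$ such that
\[ E+\sum_{t\in B}\lambda_tX(S_t,i_t)\le0 . \]
\end{enumerate}
All computations take $k^{\mathrm{O}(1)}$ operations.
\end{lemma}
\begin{proof}
We define vectors $\sigma(t,i)\in\mathbb{R}^k$ below. Apply Lemma
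\ref{lem:round}(a) with the labels as options, the vectors
$(X(Z_t,i),\sigma(t,i))\in\mathbb{R}^{2k}$, and the initial distribution $q$
for every item. Let $p_t$ be the resulting distributions, and let $B$ consist
of the items with point masses. The first two properties hold, and at most $2k$
items lie outside $B$.

\medskip\noindent
\emph{Case 1: all $S_t$ are uneven.}
Put $\alpha(t,i)=q(S_t)_i/q_i\in[0,2k]$ and
$\sigma(t,i)=\alpha(t,i)X(S_t,i)$. By (\ref{eq:norm}), we have
$\|\sigma(t,i)\|\le4k\theta$. By Lemma \ref{lem:q}, the preserved sum is
\[ \sum_t\sum_iq_i\sigma(t,i)=\sum_tX(S_t,q(S_t))\le-\eta m\theta\one . \]
Note that $\eta m\ge78k^2$. Removing the items outside $B$, we get
\[ \sum_{t\in B}\sigma(t,i_t)\le(-\eta m+8k^2)\theta\one
   \le-64k^2\theta\one . \]
So the third property holds with $\pi=0$ and $\lambda_t=\alpha(t,i_t)/(4k)$.

\medskip\noindent
\emph{Case 2: all $S_t$ are flat.}
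Let $\sigma(t,i)$ be $\|S_t\|$ times the $i$-th unit vector. Then for each
label $i$,
\[ M_i:=\sum_{t\in B:\,i_t=i}\|S_t\|\ge\frac{m\theta}{2k}-4k\theta
   \ge64k\theta . \]
By flatness, all coordinates of $W_i=M_i^{-1}\sum_{t\in B:\,i_t=i}S_t$ lie in
$[1-\frac1{2k},1]$. Let $A$ be the $k\times k$ matrix whose $i$-th column is
$X(W_i,i)$. Comparing this column with $X(\one,i)$ gives
\[ A=\tfrac1k\one\one^{\top}-I+H, \]
where each entry of $H$ has absolute value at most $\frac1{2k}$. Thus
$\|Hx\|\le\frac12\|x\|$ for all $x$, and $I-H$ is invertible. For a vector $E$,
define
\[ x=(I-H)^{-1}E,\qquad \pi(E)=\tfrac1k\one^{\top}x . \]
Then $\pi$ is linear, $\|x\|\le2\|E\|$, and $E+Ax=\pi(E)\one$. Put
$\lambda_t=x_{i_t}/M_{i_t}$. We have
$\sum_{t\in B}\lambda_tX(S_t,i_t)=Ax$, and $|\lambda_t|\le\frac12$ when
$\|E\|\le16k\theta$. This proves the third property. \qed
\end{proof}

\subsection{Proof of Lemma \ref{lem:main}}
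Write $Y_t=T_t^1$ and $\theta_a=2^a\delta$.

\medskip\noindent
\emph{Step 1: easy ladders.}
If $Y_t$ has a negative coordinate, use the full cut and the label on which
$q(Y_t)$ is concentrated. The excess is nonpositive by Lemma \ref{lem:q}. Every
other ladder has $Y_t\ge0$. Since $T_t^j\le2T_t^{j+1}$ for $j<J$, all its
vectors are nonnegative.

Among these, give full cuts to the ladders with $\|Y_t\|\le\delta$. Choose
their labels by Lemma \ref{lem:round}(b), starting from the distributions
$q(Y_t)$. Their total excess is at most $2k\delta\one$. It remains to obtain a
total excess of at most $4k\delta\one$ for the rest.

\medskip\noindent
\emph{Step 2: postponing the largest ladders.}
Each remaining ladder has a \emph{scale} $a\in\{0,\dots,D-1\}$, defined by
$\theta_a<\|Y_t\|\le2\theta_a$. Let $n_a$ be the number of ladders of scale
$a$. Choose $b\in\{0,\dots,D\}$ to minimize $\sum_{a=b}^{D-1}(n_a-2m)$.
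Comparing $b$ with $D$ and with each $a<b$, we obtain
\begin{equation}\label{eq:ballot}
\sum_{u=b}^{D-1}n_u\le2m(D-b),\qquad
\sum_{u=a}^{b-1}n_u\ge2m(b-a)\quad(0\le a<b).
\end{equation}
Give the cut $h=1$ to all ladders of scale at least $b$. Their excess is zero.
If $b=0$, we are done. Otherwise, call the ladders of scale less than $b$
\emph{active}.

\medskip\noindent
\emph{Step 3: one batch for each scale.}
For $a=b-1,\dots,0$ in this order, select $2m$ active ladders of scale at least
$a$ that have not been selected before. This is possible by (\ref{eq:ballot}).
For a ladder $t$ selected for $a$, let $j_t$ be the last index with
$\|T_t^{j_t}\|>\theta_a$, and put $S_t=T_t^{j_t}$. We have $j_t<J$ because
$\|T_t^J\|\le\delta$. Hence $0\le S_t\le2T_t^{j_t+1}$, and
\[ \theta_a<\|S_t\|\le2\theta_a . \]
Among the $2m$ selected ladders, choose $m$ whose vectors $S_t$ are all flat or
all uneven. They form \emph{batch $a$}.

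A ladder in a batch will receive either the cut $j_t$ or the full cut. Every
other active ladder will receive the full cut. So at most
$2m(D-b)+mb\le2mD$ cuts are not full, as required.

We also need a bound on the excess of these choices. Since $Y_t-S_t\in C$ and
$S_t\ge0$, we have $S_t\le Y_t$ for $k\ge3$, and
$\|S_t\|\le\one^{\top}Y_t\le2\|Y_t\|$ for $k=2$. By linearity and
(\ref{eq:norm}), every permitted choice for an active ladder has an excess of
norm at most $3\|Y_t\|\le6\theta_{b-1}$.

\medskip\noindent
\emph{Step 4: a fractional choice.}
Put $Z_t=Y_t-S_t/2$ for ladders in batches, and $Z_t=Y_t$ for the other active
ladders. Let $Z=\sum_tZ_t$. Each $Z_t$ lies in $C$ and satisfies
$\one^{\top}Z_t\ge\frac12\one^{\top}Y_t$. At least $2m$ ladders have scale
$b-1$. Therefore $Z\in C$ and
\[ \|Z\|\ge\one^{\top}Z/k\ge m\theta_{b-1}/k . \]

Give every active ladder a random label from $q=q(Z)$. Independently, give each
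ladder in a batch its two permitted cuts with probability $\frac12$ each. We
call the expected total excess of the active ladders the \emph{mean}. At
present, the mean is $\sum_tX(Z_t,q)=X(Z,q)\le0$.

Suppose that $Z$ is uneven. By Lemma \ref{lem:q}, the mean is at most
$-\eta\|Z\|\one\le-78k\theta_{b-1}\one$. Apply Lemma \ref{lem:round}(b) to all
active ladders. The error has norm at most $12k\theta_{b-1}$, so the total
excess is nonpositive and we are done.

\medskip\noindent
\emph{Step 5: passing the error down the scales.}
Now suppose that $Z$ is flat, so that $q_i\ge\frac1{2k}$ for all $i$. Apply
Lemma \ref{lem:absorb} to each batch $a$ with $\theta=\theta_a$, and use the
label distributions that it returns. The mean does not change. We obtain a
functional $\pi_a$ and a set $B_a$ of ladders whose labels $i_t$ are fixed. Put
$\pi_{-1}=0$.

Fix the choices of all active ladders outside $B_0\cup\dots\cup B_{b-1}$ by
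Lemma \ref{lem:round}(b), using the functional $\pi_{b-1}$. The following
statement then holds for $a=b-1$.
\begin{quote}
The only choices still random are the cuts in $B_0,\dots,B_a$, each of which is
full with probability $\frac12$. The mean is at most a known vector $E_a$ with
$\|E_a\|\le16k\theta_a$ and $\pi_a(E_a)\le0$.
\end{quote}

Assume the statement for some $a\ge0$. Take the numbers $\lambda_t$ that Lemma
\ref{lem:absorb} gives for $E_a$. For $t\in B_a$, change the probability of the
full cut to $\frac12+\lambda_t$. The excess of the full cut minus that of the
cut $j_t$ is $X(S_t,i_t)$. Hence the new mean is at most
\[ E_a+\sum_{t\in B_a}\lambda_tX(S_t,i_t)\le0 . \]
Next, fix the cuts in $B_a$ by Lemma \ref{lem:round}(b). Here we use the
functional $\pi_{a-1}$, the vector $0$ for the cut $j_t$, and the vector
$X(S_t,i_t)$ for the full cut. These vectors have norm at most $2\theta_a$. So
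the mean becomes at most a vector $E_{a-1}$ with
\[ \|E_{a-1}\|\le4k\theta_a=8k\theta_{a-1},\qquad
   \pi_{a-1}(E_{a-1})\le0 . \]
This is the statement for $a-1$. After the step $a=0$, all choices are fixed,
and the total excess of the active ladders is at most
$4k\theta_0\one=4k\delta\one$.

Finding the scales and batches takes $\mathrm{O}(kNJ+D)$ operations. Each
ladder takes part in at most two applications of Lemma \ref{lem:round}, with at
most $2k$ options and $r\le2k$. Lemma \ref{lem:absorb} is used for at most $D$
batches. This gives the bound on operations. \qed

\section{Applications and a lower bound}
The next result contains the last statement of Theorem \ref{thm:main}. The
bisubmodular function in its proof is the sum of the values of the two sets
maintained by Double Greedy \cite{BFNS}.

\begin{corollary}\label{cor:app}
The following ratios are achieved deterministically with
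$\mathrm{O}(n\log^4n)$ queries and operations.
\begin{enumerate}
\item The ratio $\frac12$ for maximizing a nonnegative submodular function on
$2^V$.
\item The ratio $\frac34$ for maximizing a nonnegative monotone submodular
function over the subsets of $V\times\{1,2\}$ that contain exactly one of
$(e,1),(e,2)$ for each $e$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $g$ be any nonnegative submodular function on $U=V\times\{1,2\}$. For
$\bs{s}\in\{0,1,2\}^V$, define
\[ A_{\bs{s}}=\{(e,\bs{s}(e))\mid\bs{s}(e)\ne0\},\qquad
   A'_{\bs{s}}=U\setminus\{(e,3-\bs{s}(e))\mid\bs{s}(e)\ne0\}, \]
and $f(\bs{s})=g(A_{\bs{s}})+g(A'_{\bs{s}})$. Then
\[ \Delta_{e,i}f(\bs{s})
 =\bigl[g(A_{\bs{s}}+(e,i))-g(A_{\bs{s}})\bigr]
 -\bigl[g(A'_{\bs{s}})-g(A'_{\bs{s}}-(e,3-i))\bigr]. \]
As $\bs{s}$ increases, $A_{\bs{s}}$ grows and $A'_{\bs{s}}$ shrinks, so $f$ is
orthant submodular. For unlabeled $e$, we have
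$A_{\bs{s}}\subseteq A'_{\bs{s}}-(e,i)$ for both $i$, so $f$ is pairwise
monotone. Thus $f$ is bisubmodular.

Run Algorithm \ref{alg}, and complete its output $\bs{z}$ without decreasing
$f$. A complete solution $\bs{s}$ has $f(\bs{s})=2g(A_{\bs{s}})$. Since
$\kappa c=1$, Theorem \ref{thm:ratio} gives
\[ 4g(A_{\bs{z}})\ge2g(A_{\bs{o}})+g(\emptyset)+g(U). \]
For the first claim, let $g$ depend only on the elements of $V\times\{1\}$. For
the second, use $g(U)\ge g(A_{\bs{o}})$. \qed
\end{proof}

The second problem includes submodular welfare with two players. It also
includes submodular Max-SAT on $n$ variables, where a query evaluates the
objective on the clauses satisfied by a set of literals. The randomized ratio
$\frac34$ for both is from \cite{BFNS}, and it is optimal in the value oracle
model \cite{MSV}.

A standard counting argument shows that only logarithmic factors in $n$ can
still be saved. For set functions, a bound of this order appears in
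\cite{LFKK}.

\begin{proposition}
A deterministic algorithm needs $\Omega(n/\log n)$ queries to achieve the ratio
$\frac{k}{2k-1}$ for monotone $k$-submodular functions, or the ratio $\frac12$
for nonnegative submodular functions.
\end{proposition}
\begin{proof}
For $\bs{o}\in[k]^V$, let $f(\bs{s})$ count the elements on which $\bs{s}$ and
$\bs{o}$ agree. On these functions, an algorithm with $Q$ queries has at most
$(n+1)^Q$ possible outputs. We have $\frac{k}{2k-1}-\frac1k\ge\frac16$. By
Hoeffding's inequality, one output achieves the ratio for at most a fraction
$\exp(-n/18)$ of the vectors $\bs{o}$. Hence $(n+1)^Q\ge\exp(n/18)$.

For set functions, we may assume that $n$ is even. For $|O|=n/2$, take the
directed cut function $g(A)=|A\cap O|\cdot|V\setminus(A\cup O)|$. Its values
are integers between $0$ and $n^2/4$. If $g(A)\ge n^2/8$, then $A$ and $O$
agree on at least $n/\sqrt2$ elements. For fixed $A$, this holds for at most
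$2^n\exp(-n/12)$ sets $O$, whereas there are at least $2^n/(n+1)$ choices of
$O$. Counting outputs as before proves the claim. \qed
\end{proof}

\section{Conclusion}
The optimal ratios for submodular, bisubmodular and monotone $k$-submodular
maximization can be attained deterministically with nearly linearly many
queries and operations. The quadratic cost of the extreme point method is
therefore avoidable.

It is open whether $\mathrm{O}(n)$ deterministic queries suffice for the exact
ratios. Our four logarithmic factors come from the number of rounds, the number
of scales, the number of chain members in which an element is postponed, and
the length of the chains that these members later create. A superlinear lower
bound would separate deterministic algorithms from Double Greedy.

The dependence on $k$ is another open point. We did not optimize the constants
or the exponent of $k$, and the bound $\mathrm{O}(n^2k^2)$ of \cite{Oshima}
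remains smaller when $k$ is at least about $n^{1/4}$. Our algorithm also does
not cover nonmonotone functions with $k\ge3$. There, the known analyses that
reach $1/2$ or more bound the loss by a nonlinear function of the label
distribution, while Lemma \ref{lem:main} relies on the linearity of the excess.

\end{document}
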